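# Too Many Experts: A Critical Expert Count for Top-1 Mixtures on Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training guarantees for Mixture-of-Experts (MoE) layers say how many experts are enough, but not whether further experts can do harm when data are plentiful. We answer this question for a jointly trained top-1 mixture of cubic MLP experts without load balancing. The clusters have Zipf frequencies $k^{-a}$, and their unit centers have a small common inner product $\rho$. We fix the expert count $M$, train for $\Theta(1/\eta)$ steps of size $\eta$, and take the dimension and the sample size large. Under Gaussian initialization, the test error at a small positive margin falls only as $(\log M)^{-(a-1)(1+1/(2a))}$ while $M$ is below $\rho^{-2}$. It is close to one for every $M$ above $\rho^{-2}$, and this threshold is sharp up to powers of $\log(1/\rho)$. When the feature noise is diffuse, ordinary classification drops to chance there. The cause is that specialists in rare clusters capture the inputs of frequent ones. For a sufficiently short training length, seeding each expert with one example removes the threshold and gives error $O(M^{-(1-1/a)}+\rho^{1-1/a})$.

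## Introduction

A sparse MoE layer sends each input to a few of its $M$ experts, so its capacity can grow while the expert computation per input stays fixed (Shazeer et al. 2017; Fedus, Zoph, and Shazeer 2022). The expert count is therefore a central design choice. In practice, raising it brings diminishing returns (Clark et al. 2022).

Chen et al. (2022) proved that roughly $K\log K$ experts suffice for gradient descent to learn $K$ equally frequent clusters with orthogonal centers. Duy et al., in *On the Impact of Expert Count in Mixture of Experts*, carried that analysis over to MLP experts and gave a sufficient range for $M$. They observed that accuracy declines at large $M$, and conjectured that the test error must be high beyond some expert count. They also asked what happens when clusters have unequal sizes.

We show that these two questions are connected. We keep their architecture and training algorithm, and we let the cluster frequencies have a long tail and the centers a small overlap $\rho$. Our contributions, all for fixed $M$ with large dimension and sample size, are the following. (i) We determine the scaling law in $M$ that training produces. The margin error decays as an explicit power of $\log M$. (ii) We prove that routing breaks down at $M\approx\rho^{-2}$, with matching bounds up to logarithmic factors. The breakdown occurs at every larger $M$, however many examples are available. This establishes the conjectured phenomenon for long-tailed, overlapping clusters. (iii) We prove that, for short training lengths, a change of initialization alone prevents the breakdown and gives a power law in $M$ down to a floor set by $\rho$.

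## Related Work

**Mixture of Experts.** Learned gating goes back to Jacobs et al. (1991). Shazeer et al. (2017) described routing collapse as a feedback loop in which favored experts train faster. Xu, Deng, and Zeng (2026) analyze concentration and recovery under softmax gradient flow. Wang, Hayou, and Nalisnick (2026) find a strong shared direction in the router inputs of language models and show that load balancing suppresses it. Our parameter $\rho$ models such a direction. In the breakdown proved here all experts train at the same speed, and the frequent clusters lose their inputs because they have too many specialists.

**Theory of MoE Models.** The closest results are those of Chen et al. (2022) and Duy et al. We use their division of training into two stages, and the comparison of competing coordinates that they take from Allen-Zhu and Li (2020). Kawata et al. (2025), Liao and Kyrillidis (2025), and Candocia, Varma, and Davenport (2026) prove that logarithmic over-provisioning of experts suffices in other models. The last of these initializes the gates from data, an idea that we apply to the experts. Jha et al. (2026) report that sparse models overfit repeated data, an effect that is absent in our regime. Zipf-distributed subtasks are a standard model for scaling laws (Hutter 2021; Michaud et al. 2023), and $1-1/a$ is the classical missing-mass exponent used there by Hutter. To our knowledge, no earlier training analysis locates an expert count at which learning fails with unlimited data.

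## Preliminaries

### Data distribution

Fix $a>1$, and let $\mu_k\propto k^{-a}$ with $\sum_{k\ge1}\mu_k=1$. In dimension $d$ there are $K=\lceil\log d\rceil$ clusters. The label signals $\mathbf v_1,\dots,\mathbf v_K\in\mathbb R^d$ are orthonormal. The centers $\mathbf c_1,\dots,\mathbf c_K$ are unit vectors orthogonal to all label signals, and
$$\langle\mathbf c_k,\mathbf c_l\rangle=\rho\in[0,1)\qquad(k\ne l).$$

**Definition 1.** *Draw a cluster $k\in[K]$ with probability proportional to $\mu_k$. Independently draw uniform signs $y,\varepsilon$ and amplitudes $\alpha,\gamma$ from fixed laws on $[C_1,C_2]\subset(0,\infty)$. The label is $y$. The input $\mathbf x$ consists of the following $P\ge3$ patches in uniformly random order:*

- ***Feature signal:*** $y\alpha\mathbf v_k$.
- ***Cluster-center signal:*** $\mathbf c_k$.
- ***Feature noise:*** $\varepsilon\gamma\bar{\mathbf v}$. *In the sparse version, $\bar{\mathbf v}=\mathbf v_{k'}$ with $k'$ uniform on $[K]\setminus\{k\}$. In the diffuse version, $\bar{\mathbf v}=(K-1)^{-1/2}\sum_{l\ne k}\mathbf v_l$.*
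- ***Random noise:*** *$P-3$ independent patches from $N(0,(\sigma_p^2/d)\mathbf I_d)$.*

Sparse feature noise is the choice of Chen et al. and Duy et al. We treat both versions.

### Architecture for MoE with MLP Experts

The experts, router scores and gates are
$$f_m(\mathbf x)=\sum_{j\in[J]}\sum_{p\in[P]}\langle\mathbf w_{m,j,p},\mathbf x^{(p)}\rangle^3,\qquad h_m(\mathbf x)=\sum_{p\in[P]}\langle\boldsymbol\theta_{m,p},\mathbf x^{(p)}\rangle,\qquad \pi_m=\frac{e^{h_m}}{\sum_{l}e^{h_l}}.$$

**Top-1 routing model.** At test time, $\mathbf x$ is sent to $m(\mathbf x)\in\arg\max_m h_m(\mathbf x)$, and the output is $F(\mathbf x)=\pi_{m(\mathbf x)}(\mathbf x)f_{m(\mathbf x)}(\mathbf x)$.

**Initialization.** The router starts at zero, and $\mathbf w^{(0)}_{m,j,p}=\tilde{\mathbf w}_{m,j}$ for every patch $p$. We compare two schemes.

- *Gaussian*, as in Duy et al.: the $\tilde{\mathbf w}_{m,j}$ are independent $N(0,\sigma_0^2\mathbf I_d)$.
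- *Seeded*: expert $m$ draws one fresh example $(\mathbf x,y)$ and sets $\tilde{\mathbf w}_{m,1}=\sigma_0y\sum_p\mathbf x^{(p)}$. Its other neurons start at zero.

### Training Algorithm

Let $\ell(z)=\log(1+e^{-z})$, and let $(\mathbf x_i,y_i)_{i\le n}$ be independent training examples.

> **Algorithm 1** (Chen et al. 2022; Duy et al.). For $t=0,\dots,T-1$:
> 1. Add fresh independent $\mathrm{Unif}[0,1]$ noise to every score $h_m(\mathbf x_i)$. Let $m_i$ be the expert with the largest perturbed score.
> 2. Holding the $m_i$ fixed, form $\mathcal L=\frac1n\sum_i\ell\big(y_i\pi_{m_i}(\mathbf x_i)f_{m_i}(\mathbf x_i)\big)$.
> 3. For all $m$, set $\mathbf W_m\leftarrow\mathbf W_m-\eta\nabla_{\mathbf W_m}\mathcal L/\|\nabla_{\mathbf W_m}\mathcal L\|_F$ and $\boldsymbol\theta_m\leftarrow\boldsymbol\theta_m-\eta_r\nabla_{\boldsymbol\theta_m}\mathcal L$.

Here $\mathbf W_m$ collects the weights of expert $m$, and an expert with zero gradient does not move. Write $p_m(\mathbf h)$ for the probability that expert $m$ is selected in step 1 when the scores are $\mathbf h$.

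**Lemma 1** (Chen et al. 2022, Lemma 5.1). *For all $\mathbf h,\hat{\mathbf h}\in\mathbb R^M$ and all $m$, $|p_m(\mathbf h)-p_m(\hat{\mathbf h})|\le M^2\|\mathbf h-\hat{\mathbf h}\|_\infty$.*

The hyperparameters are functions of $d$ that follow the scalings in those papers:
$$\sigma_0\in[d^{-1/3},d^{-0.01}],\qquad 0<\eta\le\sigma_0/\log d,\qquad \eta_r=\kappa M^2\eta,\qquad T=\lfloor\lambda/\eta\rfloor .$$
The *fixed parameters* are $a,P,J,\sigma_p$, the amplitude laws, the constant $\kappa>0$ and the training length $\lambda>0$.

Fix any margin $\varsigma\in(0,(C_1\lambda/\sqrt P)^3)$, however small. The margin error and the classification error of the trained model are
$$\mathrm{Err}=\mathbb P\big(yf_{m(\mathbf x)}(\mathbf x)\le\varsigma\big),\qquad \mathrm{Err}_0=\mathbb P\big(yF(\mathbf x)\le0\big).$$
The phrase *for large $d$ and $n$* means for all $d\ge d_0$ and $n\ge n_0(d)$. Both thresholds may depend on all other quantities, including $M$ and $\rho$.

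## Main Results

During an exploration stage, each expert learns the label signal of one cluster, which we call its *type*. During the router learning stage, experts of the same type behave as copies of one another. The outcome is governed by the numbers $M_k$ of experts of each type.

### Gaussian Initialization Leaves Few Experts for the Tail

Write $\langle\tilde{\mathbf w}_{m,j},\mathbf v_k\rangle=\sigma_0Z_{m,j,k}$ for $k\le K$, where $(Z_{m,j,k})_{k\ge1}$ are independent standard Gaussians. The type $k_m$ of expert $m$ is the cluster index of the pair $(j,k)$ that maximizes $\mu_kZ_{m,j,k}$. Let $q_k=\mathbb P(k_m=k)$.

**Lemma 2.** *Let $b=2a/(2a+1)$. There are $c,C>0$, depending only on $a$ and $J$, such that for all $k\ge1$,*
$$e^{-Ck^b}\le q_k\le Ce^{-ck^b},\qquad q_{k+1}\ge cq_k .$$

A cluster with a polynomially small share of the data therefore receives a stretched-exponentially small share of the experts.

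### The Expert Count Has a Critical Value

**Theorem 1.** *There are $c,C>0$, depending only on the fixed parameters, such that for every $\delta\in(0,1)$ there are $\rho_0>0$ and $M_0$ with the following property. Let $0\le\rho\le\rho_0$ and $\Lambda=\log(1/\rho)$, and run Algorithm 1 from Gaussian initialization. For large $d$ and $n$, each statement below holds with probability at least $1-\delta$.*

- *(i) (Logarithmic returns) If $M_0\le M\le\rho^{-2}\Lambda^{-(a+3)}$, or if $\rho=0$ and $M\ge M_0$, then*
$$c\,(\log M)^{-(a-1)(1+\frac1{2a})}\le\mathrm{Err}\le C\,(\log M)^{-(a-1)(1+\frac1{2a})}.$$
- *(ii) (Too many experts) If $\rho>0$ and $M\ge\rho^{-2}\Lambda^{a+3}$, then*
$$\mathrm{Err}\ge1-\delta .$$
*This remains true if $\eta_r/\eta$ is any fixed number between $M\rho^{-1}\Lambda^{a+1}$ and $\kappa M^2$.*

*With diffuse feature noise, the same bounds hold for $2\,\mathrm{Err}_0$.*

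As $\rho\to0$, the error tends to zero just below the critical window and to its largest possible value above it. With orthogonal centers there is no breakdown, so the orthogonality assumed in earlier analyses hides the effect.

The mechanism is as follows. The $M_j$ experts of type $j$ share the router gradient of their cluster, so each one's score grows at a rate proportional to $\mu_j/M_j$. A fraction $\rho$ of that score carries over to every other cluster. A type $r$ therefore overtakes the specialists of cluster $k$ once $\rho\mu_r/M_r\gg\mu_k/M_k$. By Lemma 2, a type that holds slightly less than a fraction $\rho$ of the experts does this to all frequent clusters. The takeover lasts only if that type has about $1/\rho$ copies, since their perturbed scores must crowd out the displaced specialists. The two requirements together give $M\approx\rho^{-2}$.

### Seeded Experts Obey a Power Law

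This account suggests making $M_k$ proportional to $\mu_k$. Seeding does so without knowledge of the clusters, because a seeded expert takes the cluster of its seed as its type.

**Theorem 2.** *Suppose $\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on the other fixed parameters. There are $c,C,\rho_0>0$, depending only on the fixed parameters, such that for every $\delta\in(0,1)$ there is $M_0$ with the following property. Let $0\le\rho\le\rho_0$ and $M\ge M_0$, and run Algorithm 1 from seeded initialization. For large $d$ and $n$, with probability at least $1-\delta$,*
$$c\,M^{-(1-1/a)}\le\mathrm{Err}\le C\big(M^{-(1-1/a)}+\rho^{1-1/a}\big).$$
*With diffuse feature noise, the same bounds hold for $2\,\mathrm{Err}_0$.*

Theorem 1 holds for every $\lambda$. The two theorems thus compare runs that differ only in their initialization. All proofs are in the appendix **Proof of Main Results**.

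## Conclusion and Discussion

On long-tailed data, randomly initialized experts mostly duplicate one another. Duplication first makes additional experts inefficient. Beyond about $\rho^{-2}$ experts it also makes the router abandon the frequent clusters, although the model contains accurate experts for them. In this model, the useful number of experts is set by the geometry of the router inputs and by the initialization.

**Future Work.** We hold $M$ fixed as $d$ grows, which keeps experts of one type tied, and we do not quantify $d_0$ or $n_0$. When $M$ grows with $d$, these ties may break and change the outcome. The theorems also leave open longer training, routers slower than those in Theorem 1(ii), unequal overlaps and load balancing. They do not decide the conjecture of Duy et al. for equally frequent clusters with orthogonal centers.

## References

Allen-Zhu, Z.; and Li, Y. 2020. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.

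Candocia, A.; Varma, A.; and Davenport, M. 2026. Provably learning mixtures of linear experts. arXiv:2611.05184.

Chen, Z.; Deng, Y.; Wu, Y.; Gu, Q.; and Li, Y. 2022. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*. arXiv:2208.02813.

Clark, A.; et al. 2022. Unified scaling laws for routed language models. *ICML*.

Duy, D. H.; Au Yeung, T. S.; Yang, J.; Cheung, K. C.; and See, S. On the impact of expert count in mixture of experts.

Fedus, W.; Zoph, B.; and Shazeer, N. 2022. Switch transformers: Scaling to trillion parameter models with simple and efficient sparsity. *JMLR*, 23(120): 1–39.

Hutter, M. 2021. Learning curve theory. arXiv:2102.04074.

Jacobs, R. A.; Jordan, M. I.; Nowlan, S. J.; and Hinton, G. E. 1991. Adaptive mixtures of local experts. *Neural Computation*, 3(1): 79–87.

Jha, A.; Li, M.; Leskovec, J.; Liang, P.; and Zettlemoyer, L. 2026. Data scarcity and model sparsity: Mixtures-of-experts overfit more to repeated data. arXiv:2609.11917.

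Kawata, R.; Matsutani, K.; Kinoshita, Y.; Nishikawa, N.; and Suzuki, T. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*. arXiv:2506.01656.

Liao, F.; and Kyrillidis, A. 2025. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

Michaud, E. J.; Liu, Z.; Girit, U.; and Tegmark, M. 2023. The quantization model of neural scaling. *NeurIPS*.

Shazeer, N.; et al. 2017. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. arXiv:1701.06538.

Wang, X.; Hayou, S.; and Nalisnick, E. 2026. The myth of expert specialization in MoEs: Why routing reflects geometry, not necessarily domain expertise. arXiv:2604.09780.

Xu, S.; Deng, M.; and Zeng, T. 2026. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442.

## Proof of Main Results

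### Notations

Let $z_+=\max(z,0)$, $L=\log(2M)$ and $\bar{\mathbf x}=\sum_p\mathbf x^{(p)}$. Let $\Pi$ be the orthogonal projection onto the span of all $\mathbf v_k$ and $\mathbf c_k$. A cluster or type $k$ is *present* if $M_k\ge1$.

In Lemmas 3–6 and 9, constants may depend on everything except $d$ and $n$, and $o(1)$ refers to $d\to\infty$. Elsewhere, $c$ and $C$ depend only on the fixed parameters.

### Initialization Properties

*Proof of Lemma 2.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $H(x)=\prod_{l\ge1}\Phi(x/\mu_l)^J$. The maximum that defines $k_m$ is almost surely positive, so
$$q_k=J\int_0^\infty\varphi(z)\frac{H(\mu_kz)}{\Phi(z)}\,dz\in[JV_k,2JV_k],\qquad V_k:=\int_0^\infty\varphi(z)H(\mu_kz)\,dz .$$
We have $-\log\Phi(z)\le Ce^{-z^2/2}$ for $z\ge0$, and $-\log\Phi(z)\ge c$ for $z\le1$. Summing over $l$ gives
$$c\lfloor kz^{-1/a}\rfloor\le-\log H(\mu_kz)\le Ckz^{-1/a}.$$
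At $z_1=k^{b/2}$ we have $kz_1^{-1/a}=z_1^2=k^b$. Since $H$ is increasing,
$$H(\mu_kz_1)(1-\Phi(z_1))\le V_k\le H(\mu_kz_1)+1-\Phi(z_1).$$
This proves the first claim.

For the second, let $\varrho=(1+1/k)^a$ and $z_0=\sqrt{2\log(1/V_k)}$, so that $1-\Phi(z_0)\le V_k/2$. Then
$$V_{k+1}=\varrho\int_0^\infty\varphi(\varrho z)H(\mu_kz)\,dz\ge e^{-(\varrho^2-1)z_0^2/2}\,V_k/2 .$$
Finally, $(\varrho^2-1)z_0^2\le Ck^{b-1}\le C$. □

**Lemma 3.** *Under either initialization, for every $\delta'>0$ there is $C$ such that the following holds with probability at least $1-\delta'$ for large $d$. Each expert $m$ has $k_m\le C$ and a neuron $j_m$ for which $\omega_{jk}=\mu_k\langle\tilde{\mathbf w}_{m,j},\mathbf v_k\rangle/\sigma_0$ and $\omega_*=\omega_{j_mk_m}$ satisfy*
$$\omega_*\ge1/C,\qquad -C\le\omega_{jk}\le(1-1/C)\,\omega_*\quad\text{for }(j,k)\ne(j_m,k_m).$$
*Moreover, $\|\Pi\tilde{\mathbf w}_{m,j}\|\le C\sigma_0\sqrt K$ and $\|\tilde{\mathbf w}_{m,j}\|\le C\sigma_0\sqrt d$ for all $j$.*

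*Proof.* In the Gaussian case, $\mu_kZ_{m,j,k}\to0$ almost surely as $k\to\infty$. The array is therefore bounded, and its maximum is positive, unique and isolated. The norm bounds follow from Markov's inequality.

In the seeded case, take $j_m=1$. The cluster $k_m$ of the seed is bounded in probability, and $\omega_*=\mu_{k_m}\alpha+o(1)$ in probability. All other $\omega_{jk}$ tend to zero uniformly in probability. Indeed, random noise contributes $O(\sqrt{K/d})$, diffuse feature noise contributes $O(K^{-1/2})$, and sparse feature noise contributes $O(\mu_{k'})$ with $k'$ uniform. The norms are $O(\sigma_0)$ in probability. □

From now on we condition on an initialization that satisfies Lemma 3.

### Exploration Stage

We first study the *population iterates*. These replace each gradient in Algorithm 1 by its expectation over a fresh example and the routing noise. Lemma 9 returns to finite $n$.

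Since the patches are exchangeable, the population iterates do not depend on $p$, and we drop that index. Put
$$A_m=-\ell'(y\pi_mf_m)\,p_m\pi_m\in[0,1],\qquad \mathbf G_{m,j}=\mathbb E\Big[3A_m\,y\sum_p\langle\mathbf w_{m,j},\mathbf x^{(p)}\rangle^2\mathbf x^{(p)}\Big].$$
The updates are
$$\mathbf w_{m,j}\leftarrow\mathbf w_{m,j}+\frac{\eta\,\mathbf G_{m,j}}{\sqrt P\,\|\mathbf G_m\|_F},\qquad \boldsymbol\theta_m\leftarrow\boldsymbol\theta_m+\frac{\eta_r}P\,\mathbb E\Big[\Big(A_myf_m-\pi_m\sum_lA_lyf_l\Big)\bar{\mathbf x}\Big].\tag{1}$$

Let $\nu_m=\langle\mathbf w_{m,j_m},\mathbf v_{k_m}\rangle$ be the *leading coordinate* of expert $m$. Let $R_m$ be the Euclidean norm of $(\Pi\mathbf w_{m,j})_j$ with this coordinate removed. The exploration stage ends at $T_1=\lceil\sigma_0K^2/\eta\rceil$.

**Lemma 4.** *For every $m$, the gradient $\mathbf G_m$ is nonzero before time $T_1$. At time $T_1$ we have $\nu_m=(1+o(1))\eta T_1/\sqrt P$ and $R_m\le\nu_m/K$.*

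*Proof.* Up to time $T_1$ we have $\|\Pi\mathbf w_{m,j}\|\le C\sigma_0K^2$ and $\|\mathbf w_{m,j}\|\le C\sigma_0\sqrt d$. Hence $f_m=O(\sigma_0^3K^6)$ in $L^2$, and (1) gives $\|\boldsymbol\theta_m\|=O(\sigma_0^3K^6)$. By Lemma 1, $A_m=1/(2M^2)+O(\sigma_0^3K^6)$ in $L^2$.

If $A_m$ is replaced by a constant, only the feature signal contributes to $\mathbf G_{m,j}$, because the other patches are independent of $y$. The replacement changes $\mathbf G_m$ by $O(\sigma_0^5K^{10})$. So $\mathbf z_j=\mathbf w_{m,j}/\sigma_0$ evolves as
$$\mathbf z_j\leftarrow\mathbf z_j+\vartheta\Big(\sum_k\mu_k\langle\mathbf z_j,\mathbf v_k\rangle^2\mathbf v_k+\mathbf e_j\Big),\qquad\|\mathbf e\|_F\le\sigma_0^2,$$
where $\vartheta>0$ makes the whole step have length $\eta/(\sigma_0\sqrt P)=o(1)$. Each coordinate $\omega=\mu_k\langle\mathbf z_j,\mathbf v_k\rangle$ changes by $\vartheta(\omega^2+e)$ with $|e|\le\sigma_0^2$.

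The coordinate $\omega_*\ge1/C$ increases, and it keeps the gradient nonzero. Its increments are $o(1)$. Thus $\vartheta=o(1)$, and $1/\omega_*$ decreases by $(1+o(1))\vartheta$ per step. Summing over the stage,
$$\textstyle\sum\vartheta\le(1+o(1))/\omega_*^{(0)}\le C.\tag{2}$$

Any other coordinate $\omega$ stays above $\omega^{(0)}-C\sigma_0^2$. Let $\hat\omega=\max(\omega,\sqrt{\sigma_0})$. Since $\omega+\vartheta\omega^2\le0$ when $\omega$ is negative and bounded, one step increases $\hat\omega$ by at most $(1+\sigma_0)\vartheta\hat\omega^2$. So $1/\hat\omega$ decreases by at most $(1+\sigma_0)\vartheta$. By (2) and the gap in Lemma 3, $\hat\omega\le C\hat\omega^{(0)}$ throughout.

Every non-leading $\langle\mathbf z_j,\mathbf v_k\rangle$ is therefore bounded in absolute value by $C|\langle\mathbf z_j^{(0)},\mathbf v_k\rangle|+C\sqrt{\sigma_0}K^a$. The components orthogonal to all $\mathbf v_k$ move by at most $C\sigma_0^2$. Hence $R_m\le C\sigma_0\sqrt K$.

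By (2), the non-leading parts of the steps of $\mathbf z$ have total length at most $\sum\vartheta(R_m^2/\sigma_0^2+\sigma_0^2)\le CK$. It follows that $\nu_m=\eta T_1/\sqrt P+O(\sigma_0K)$. Since $\eta T_1\ge\sigma_0K^2$, both claims follow. □

**Lemma 5.** *Let $T_1\le t\le T$. Suppose that $\mathbb E[A_m\mathbb 1\{k=k_m\}]\ge c$ at all steps in $[T_1,t)$, where $k$ is the cluster of the example. Then $\mathbf G_m\ne0$ at those steps, and at time $t$,*
$$\nu_m=(1+o(1))\,\eta t/\sqrt P,\qquad R_m\le C\nu_m/K .$$
*In particular, $yf_m=\alpha^3(\eta t/\sqrt P)^3\,\mathbb 1\{k=k_m\}+o(1)$ in $L^2$.*

*Proof.* We use induction on $t$, starting from Lemma 4. The feature signal of cluster $k_m$ contributes at least $c\nu_m^2$ to $\mathbf G_m$, in the leading direction. The remaining feature-signal terms and the centers contribute $O(R_m^2)$. Feature noise contributes $O(R_m^2+\nu_m^2/K)$, since $\mathbb E\langle\bar{\mathbf v},\mathbf v_{k_m}\rangle^2\le1/(K-1)$ in both versions. Random noise contributes $O(\max_j\|\mathbf w_{m,j}\|^2/d)=O(\sigma_0^2+\nu_m^2/d)$.

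As long as $R_m\le\nu_m/\sqrt K$, all these remaining terms are $O(\nu_m^2/K)$. One step then increases $\nu_m$ by $(1-o(1))\eta/\sqrt P$ and increases $R_m$ by $O(\eta/K)$. This closes the induction. The last claim follows by evaluating $f_m$ patch by patch. □

### Router Learning Stage

**The limiting system.** In this subsection $i,j,k,l,r$ range over present types. Give every expert of type $j$ the router vector
$$\boldsymbol\theta^*_j=u_j\mathbf c_j-\sum_{k\ne j}b_{jk}\mathbf c_k .$$
Its score on cluster $k$ is $h_{jk}=\langle\boldsymbol\theta^*_j,\mathbf c_k\rangle$. Let $p_{jk}$ and $\pi_{jk}$ be the selection probability and the gate of one such expert at these scores.

For $s\in[0,\lambda]$, set $Y_s=\alpha^3(s/\sqrt P)^3$ and $\Gamma(\pi,s)=\mathbb E[Y_s/(1+e^{\pi Y_s})]$. We change time from $s$ to
$$\tau(s)=\frac{\eta_r}{\eta PM}\int_0^s\Gamma(0,s')\,ds'=\frac{\eta_r\,\mathbb E[\alpha^3]\,s^4}{8\eta MP^{5/2}},\qquad\bar\tau=\tau(\lambda).$$
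When $\eta_r=\kappa M^2\eta$, we have $\bar\tau=c_TM$ with $c_T=\kappa\,\mathbb E[\alpha^3]\lambda^4/(8P^{5/2})$. For slower routers, $\bar\tau\le c_TM$.

The limiting system starts from zero and reads
$$u_k'=\mu_k\chi_k\,p_{kk}\,M\pi_{kk}\,(1-M_k\pi_{kk}),\qquad b_{jk}'=\mu_k\chi_k\,M_kp_{kk}\,M\pi_{kk}\,\pi_{jk}.\tag{3}$$
Primes denote $d/d\tau$. The factor $\chi_k=\Gamma(\pi_{kk},s)/\Gamma(0,s)$ lies in $[\chi_0,1]$, where $\chi_0=2/(1+e^{(C_2\lambda/\sqrt P)^3})$. In the time $s$ the vector field is bounded and Lipschitz, so there is a unique solution. All $u_k$ and $b_{jk}$ are nonnegative and nondecreasing.

**Lemma 6.** *Suppose that $p_{kk}>0$ on $[0,\bar\tau]$ for every present $k$. Then the hypothesis of Lemma 5 holds up to time $T$ for all experts, and*
$$e_t:=\max_m\|\boldsymbol\theta_m^{(t)}-\boldsymbol\theta^*_{k_m}(\tau(\eta t))\|=o(1)\quad\text{uniformly in }t\le T.$$

*Proof.* By compactness, every $p_{kk}$ and $\pi_{kk}$ is bounded below. Also $\mathbb E\|\bar{\mathbf x}\|^2$ and $\mathbb Ef_m^2$ are bounded along the induction. So the hypothesis of Lemma 5 holds as long as $e_t$ is below a small constant.

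Up to that time, replace each $yf_m$ in the router update (1) by $Y_{\eta t}\mathbb 1\{k=k_m\}$. The map $z\mapsto z/(1+e^z)$ is Lipschitz, so by Lemma 5 the update changes by $o(\eta)$. This also holds before $T_1$, when both quantities are $o(1)$.

By Lemma 1, the modified increment is $C\eta$-Lipschitz in the router vectors. At the vectors $\boldsymbol\theta^*$, the scores of an example from a present cluster $k$ are $h_{jk}+O(d^{-1/2})$ in $L^2$, and $\mathbb E[\bar{\mathbf x}\mid k,\alpha]=\mathbf c_k$. Absent clusters contribute nothing. So at $\boldsymbol\theta^*$ the modified increment equals the increment of (3) up to $o(\eta)$.

Hence $e_{t+1}\le(1+C\eta)e_t+o(\eta)$. Since $\eta T\le\lambda$, we obtain $e_t=o(1)$ up to time $T$. □

We now analyze (3) with constants that depend on neither $M$ nor $\rho$. The rest of this subsection does not use the Zipf form of $\mu$. Assume that
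$$M_1,M_2\ge c_0M\tag{4}$$
for a constant $c_0\in(0,1/2]$, and let $B=4/c_0$. Define the gaps $g_{jk}=h_{jk}-h_{kk}$ and $u_{\max}=\max_ju_j$. Lemmas 7 and 8 hold on any initial segment of $[0,\bar\tau]$ on which
$$B\rho\,u_{\max}\le1/4.\tag{5}$$

**Lemma 7.** *For distinct types $i,j,k$,*
$$\tfrac12\rho u_j-Bu_k\le g_{jk}\le B\rho u_j-\tfrac12u_k,\tag{6}$$
$$g_{ij}-g_{ik}\ge\tfrac12u_k-Bu_j.\tag{7}$$

*Proof.* We first bound $b_{jk}$. By (3), $\sum_{j\ne k}M_jb_{jk}=M_ku_k$. Hence $\sum_jM_j\boldsymbol\theta_j^*=0$ and $\sum_jM_jh_{jk}=0$. Let $N=M-M_k\ge c_0M$ and $x=M_ku_k/N$. Since $h_{kk}\le u_k$, Jensen's inequality gives $\sum_{i\ne k}M_ie^{h_{ik}}\ge Ne^{-x}$. Also $h_{jk}\le\rho u_j-b_{jk}$ and $e^{\rho u_j}\le2$. Therefore
$$b_{jk}'=M_ku_k'\,\frac{e^{h_{jk}}}{\sum_{i\ne k}M_ie^{h_{ik}}}\le2x'e^{x-b_{jk}}.\tag{8}$$
Integrating gives $e^{b_{jk}}\le2e^x-1\le e^{2x}$, so $b_{jk}\le2M_ku_k/(c_0M)$. In particular,
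$$u_k+b_{jk}\le\tfrac34Bu_k,\qquad\textstyle\sum_kb_{jk}\le\tfrac12Bu_{\max}.\tag{9}$$

Next put $\psi_j=u_j-\sum_{k\ne j}b_{jk}$. Then $h_{jk}=\rho\psi_j-(1-\rho)b_{jk}$ for $j\ne k$, and $h_{kk}=\rho\psi_k+(1-\rho)u_k$. Fix $i\ne j$. Let $\Delta=\psi_i-\psi_j$, and let $\Delta^*$ be the running maximum of $|\Delta|$.

For $l\notin\{i,j\}$, let $E_l=b_{il}-b_{jl}$. The equality in (8) and the mean value theorem give
$$E_l'=a_l\,(h_{il}-h_{jl})=a_l\big(\rho\Delta-(1-\rho)E_l\big),\qquad0\le a_l\le b_{il}'+b_{jl}' .$$
Thus $|E_l|\le\rho\Delta^*(b_{il}+b_{jl})$. By (5) and (9), $\sum_l|E_l|\le\Delta^*/4$.

Now $\Delta=\tilde u_i-\tilde u_j-\sum_lE_l$, where $\tilde u_i=u_i+b_{ji}$ and $\tilde u_j=u_j+b_{ij}$ are nondecreasing. Hence $\Delta^*\le\frac43(\tilde u_i+\tilde u_j)$, and
$$\psi_i-\psi_j\ge\tfrac23\tilde u_i-\tfrac43\tilde u_j\ge\tfrac23u_i-Bu_j.\tag{10}$$
Both claims follow by inserting (9) and (10) into
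$$g_{jk}=\rho(\psi_j-\psi_k)-(1-\rho)(u_k+b_{jk}),$$
$$g_{ij}-g_{ik}=\rho(\psi_k-\psi_j)+(1-\rho)(u_k+b_{ik}-u_j-b_{ij}).\qquad\square$$

Conditioning on the value $1-z$ of an expert's own routing noise gives
$$p_{kk}=\int_0^1(1-z)^{M_k-1}Q_k(z)\,dz,\qquad Q_k(z)=\prod_{j\ne k}\big(1-(g_{jk}+z)_+\big)_+^{M_j}.\tag{11}$$
The function $Q_k$ is nonincreasing in $z$. Define the *effective time* and the *crowding* of type $k$ by
$$I_k(\tau)=\int_0^\tau Q_k(0)\,d\tau'\le\tau,\qquad W_k=\sum_{j\ne k}M_j(g_{jk})_+ .$$

**Lemma 8.** *Let $C_0=Be^B$. Every present $k$ satisfies the following.*

- *(a) $p_{kk}>0$ and $u_k'\ge c\mu_kp_{kk}e^{-Bu_k}$.*
- *(b) $u_k\le C\log(2M/M_k)$.*
- *(c) $\min(u_k,1)\le C_0\mu_kI_k/M_k$ and $\min(u_k,1)\le(e^{C_0\mu_kI_k}-1)/M$.*
- *(d) If $W_k\le1/2$ on $[0,\tau]$, then $u_k(\tau)\ge c\mu_k\tau/M$.*

*Proof.* By (5) and (6), $-Bu_k\le g_{jk}\le\frac14-\frac12u_k$ for $j\ne k$. So $p_{kk}>0$, and with (4),
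$$e^{-1/4}\le M\pi_{kk}\le e^{Bu_k},\qquad c_0e^{-Bu_k}\le\frac{1-M_k\pi_{kk}}{M\pi_{kk}}\le e^{1/4-u_k/2}.$$
The lower bounds prove (a).

For (b), use $p_{kk},\pi_{kk}\le1/M_k$ to get $u_k'\le M^{-1}(M/M_k)^3e^{1/4-u_k/2}$. Integrate over $\tau\le c_TM$.

For (c), note that $u_k'\le e^B\mu_kp_{kk}$ while $u_k\le1$. The first bound follows from $p_{kk}\le Q_k(0)/M_k$. For the second, choose $i\in\{1,2\}\setminus\{k\}$. Since $g_{ik}\ge-Bu_k$, the factor of type $i$ in $Q_k(z)$ is at most its value at $z=0$ times $(1-(z-Bu_k)_+)^{M_i}$. Hence
$$p_{kk}\le Q_k(0)\,(Bu_k+1/M_i)\le BQ_k(0)\,(u_k+1/M),$$
and Grönwall's inequality gives the bound.

For (d), the integrand in (11) is at least $1-W_k-Mz$. So $p_{kk}\ge1/(8M)$, and (a) gives $u_k'\ge c\mu_k/M$ while $u_k\le1$. Decreasing $c$ so that $cc_T\le1$ covers the remaining case. □

Call a cluster $k$ *kept* if it is present and $g_{jk}(\bar\tau)<0$ for all $j\ne k$. Call it *lost* if it is absent, or if $g_{jk}(\bar\tau)>0$ for some $j$.

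**Proposition 1** (Few experts). *Assume (4) and $\bar\tau=c_TM$. There is a constant $D$ such that, if $\mu_\circ:=D\rho L(1+\rho ML)\le1$, then (5) holds on $[0,\bar\tau]$ and every present cluster with $\mu_k\ge\mu_\circ$ is kept.*

*Proof.* Lemma 8(b) gives $u_{\max}\le CL$. Since $\rho L\le1/D$, condition (5) never becomes tight when $D$ is large, so it holds throughout. Parts (b) and (c) together give $u_j\le CL\mu_j\tau/M_j$.

Suppose that $W_k\le1/2$ on $[0,\tau]$ with $\tau>0$. Then $u_k\ge c\mu_k\tau/M$ by part (d). By (6), $g_{jk}>0$ requires $2B\rho u_j>u_k$, and hence
$$M_j\le C\rho LM\mu_j/\mu_k .$$
Each gap is at most $C\rho L$. Summing over $j$ gives $W_k\le C\rho^2L^2M/\mu_k\le1/4$ for large $D$.

By continuity, $W_k\le1/2$ on all of $[0,\bar\tau]$. Thus $u_k(\bar\tau)\ge c\mu_k>2B\rho u_{\max}(\bar\tau)$, and (6) shows that $k$ is kept. □

**Proposition 2** (Takeover by rare types). *Assume (4) and $\bar\tau\le c_TM$. There is a constant $D$ with the following property. Suppose $\rho>0$, and suppose some type $r$ satisfies*
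$$M_r\ge\frac D\rho,\qquad\log\frac{2M}{M_r}\le\frac{\mu_r}{D\sqrt\rho},\qquad\bar\tau\ge\frac D{\rho\mu_r}.\tag{12}$$
*Suppose also that*
$$\log\frac{2M}{M_j}\le\frac1{D\rho}\quad\text{for all present }j\text{ with }\mu_j>\frac{\rho\mu_r}D.\tag{13}$$
*Then (5) holds on $[0,\bar\tau]$, and cluster $k$ is lost whenever*
$$\frac{M_k}{\mu_k}\ge\frac D\rho\cdot\frac{M_r}{\mu_r}.\tag{14}$$

*Proof.* Call a present type $k$ *low* if it satisfies (14) or if $\mu_k\le\rho\mu_r/D$. Type $r$ is not low. Put $U=M_ru_r$. Let $[0,\tau^*]$ be the longest initial segment of $[0,\bar\tau]$ on which (5) holds and
$$u_j\le\frac1{3B^2M_r}\quad\text{for all low }j.\tag{15}$$
Steps 1–3 take place on this segment. The constants $c,C$ do not depend on $D$.

**Step 1: type $r$ takes off early.** If some $u_j$ exceeds 1, Lemma 8(c) forces $e^{C_0\tau}\ge M$. Then Lemma 8(b) gives $u_j\le C\tau$. So $u_{\max}\le1+C\tau$ in all cases, and Lemma 8(c) yields
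$$\textstyle\sum_jM_ju_j\le C\tau(1+\tau).$$
Let $\tau_1=C'\mu_r^{-1}\log(2M/M_r)$, with a constant $C'$ chosen below. By (12), $\tau_1\le C'/(D\sqrt\rho)$. For large $D$ we thus have $\tau_1\le\rho^{-1/2}$, and $B\rho\sum_jM_ju_j\le1/4$ up to time $\tau_1$.

By (6), $(g_{jr}+z)_+\le B\rho u_j+(z-u_r/2)_+$. Up to time $\tau_1$, the integrand of $p_{rr}$ in (11) is therefore at least
$$\tfrac34-M_rz-M(z-u_r/2)_+ .$$
This is at least $1/4$ for $z\le\min\{\frac1{4M_r},\frac{u_r}2+\frac1{4M}\}$. While $U\le4$ we obtain $p_{rr}\ge c(u_r+1/M)$, and Lemma 8(a) gives
$$u_r+1/M\ge e^{c\mu_r\tau}/M .$$
Choosing $C'$ large in terms of this $c$ ensures that $U\ge4$ at all times $\tau\ge\tau_1$.

**Step 2: low types have bounded effective time.** Let $j$ be low and $\tau\ge\tau_1$. We compare $Q_j(0)$ with $Q_r(1/M_r)$ factor by factor, using $u_r\ge4/M_r$ and (15).

- For $i\notin\{j,r\}$, (7) gives $g_{ij}\ge g_{ir}+1/M_r$. The factor of $i$ in $Q_j(0)$ is thus at most its factor in $Q_r(1/M_r)$.
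- By (6), $g_{jr}\le-1/M_r$. The factor of $j$ in $Q_r(1/M_r)$ thus equals 1.
- By (6), $M_rg_{rj}\ge\rho U/2-1$. The factor of $r$ in $Q_j(0)$ is thus at most $e^{1-\rho U/2}$.

Hence $Q_j(0)\le e^{1-\rho U/2}Q_r(1/M_r)$.

Restricting (11) to $z\le1/M_r$ gives $p_{rr}\ge Q_r(1/M_r)/(2M_r)$. Since $M_r\ge4B/\rho$, we have $Bu_r\le\rho U/4$. Lemma 8(a) now gives
$$U'\ge c\mu_r\,Q_r(1/M_r)\,e^{-\rho U/4}.\tag{16}$$
Combining the two estimates yields $Q_j(0)\le C\mu_r^{-1}U'e^{-\rho U/4}$. Integration gives
$$I_j\le\tau_1+\frac C{\rho\mu_r}\le\frac C{\rho\mu_r}.$$

**Step 3: the segment extends to the end.** Insert this bound into Lemma 8(c). A type $j$ that satisfies (14) has $u_j\le C/(DM_r)$. A type with $\mu_j\le\rho\mu_r/D$ has $u_j\le(e^{C/D}-1)/M\le C/(DM_r)$. So (15) is strict for large $D$.

Every other type has $u_j\le C/(D\rho)$, by (13) and Lemma 8(b). So (5) is strict as well. By continuity, $\tau^*=\bar\tau$.

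**Step 4: low clusters are lost.** Suppose that $B\rho u_{\max}(\bar\tau)\le1/M_r$, so that in particular $\rho U\le1/B$. By (6), every $g_{ir}$ with $i\ne r$ is then at most $-1/M_r$ on $[\tau_1,\bar\tau]$. Hence $Q_r(1/M_r)=1$ there. By (16) and (12),
$$\rho U(\bar\tau)\ge c\rho\mu_r(\bar\tau-\tau_1)\ge c(D-1),$$
which is a contradiction for large $D$.

So some type $i$ has $\rho u_i(\bar\tau)>1/(BM_r)$, and this type is not low. For every low $k$, (6) and (15) give
$$g_{ik}(\bar\tau)\ge\frac1{2BM_r}-\frac1{3BM_r}>0.\qquad\square$$

### Generalization Results

**Lemma 9.** *Suppose that (4) holds and that (5) holds on $[0,\bar\tau]$. Then, with probability tending to one as $n\to\infty$ at fixed large $d$,*
$$\sum_{k\text{ lost}}\mu_k-o(1)\le\mathrm{Err}\le1-\sum_{k\text{ kept}}\mu_k+o(1).$$
*With diffuse feature noise, the same holds for $2\,\mathrm{Err}_0$.*

*Proof.* Lemma 8(a) allows us to apply Lemma 6. In particular, all population expert gradients are nonzero.

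Fix $d$. Given the data and the past, each gradient in Algorithm 1 has variance $O(1/n)$ in probability. Its conditional mean is a sample average of a function that is continuous in the parameters and has an integrable envelope on compact sets. The uniform law of large numbers and induction over the $T$ steps show that the iterates converge in probability to the population iterates. We may therefore assume that they are within $1/d$ of them, which affects none of the estimates below.

Take a test input from a fixed cluster $k$. All estimates that follow hold in probability. If $k$ is present, Lemma 6 gives $h_m(\mathbf x)=h_{k_mk}(\bar\tau)+o(1)$. So a kept cluster is sent to type $k$, and a lost cluster is sent to another type.

By Lemma 5, an expert of type $k$ has $yf_m\ge(C_1\lambda/\sqrt P)^3-o(1)>\varsigma$. Every other expert has $f_m=o(1)$. Summing over $k$ proves the first claim, since $\mu$ is summable.

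With diffuse feature noise, Lemma 5 gives, for every expert of type other than $k$,
$$f_m(\mathbf x)=\varepsilon\gamma^3\big(\nu_m/\sqrt{K-1}+O(1/K)\big)^3+O(K^{-3}).$$
Such an expert predicts $\varepsilon$, which differs from $y$ with probability $1/2$. The classification error is thus $1/2+o(1)$ on a lost cluster, $o(1)$ on a kept cluster, and at most $1/2+o(1)$ on any cluster. □

In the next two proofs we apply Lemma 3 with $\delta'=\delta/4$. Dominated convergence over the initialization then supplies $n_0(d)$. It remains to check the hypotheses on the counts $M_k$.

*Proof of Theorem 1.* The counts are multinomial with probabilities $q_k$. Chebyshev's inequality gives
$$\mathbb P\big(M_k\notin[Mq_k/2,\,2Mq_k]\big)\le4/(Mq_k).\tag{17}$$
So (4) holds with $c_0=\min(q_1,q_2)/2$, with probability tending to one as $M\to\infty$.

**Logarithmic returns.** By Lemma 2, every $k\le cL^{1/b}$ has $q_k\ge M^{-1/2}$, and $M\sum_{k>CL^{1/b}}q_k\to0$. With probability tending to one, all clusters $k\le cL^{1/b}$ are therefore present and all clusters $k>CL^{1/b}$ are absent.

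If $\rho>0$, the assumption on $M$ gives $\rho\le M^{-1/2}$ and $L\le3\Lambda$. So in Proposition 1,
$$\mu_\circ=D(\rho L+\rho^2ML^2)\le CL^{-(a+1)}.$$
If $\rho=0$, then $\mu_\circ=0$. Every present cluster has $\mu_k\ge cL^{-a/b}=cL^{-(a+1/2)}$. For $M\ge M_0$, all present clusters are thus kept.

By Lemma 9, the error equals the mass of the absent clusters up to $o(1)$. This mass is of order $L^{-(a-1)/b}$, and $1/b=1+1/(2a)$.

**Too many experts.** Choose $k_0$ with $\sum_{k>k_0}\mu_k\le\delta/2$. All estimates below hold for $\rho\le\rho_0(\delta)$, uniformly in $M\ge\rho^{-2}\Lambda^{a+3}$.

Let $r$ be the smallest index with $q_r\le\rho\Lambda^{-(a+2)}$. Lemma 2 gives
$$q_r\ge c\rho\Lambda^{-(a+2)},\qquad r\le C\Lambda^{1/b},\qquad\mu_r\ge c\Lambda^{-(a+1/2)}.$$
In particular, $Mq_r\ge c\Lambda/\rho$. By (17), with probability tending to one as $\rho\to0$, we have $M_k\in[Mq_k/2,2Mq_k]$ for $k=r$ and for all $k\le k_0$.

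On this event, $M_r\ge c\Lambda/\rho$ and $\log(2M/M_r)\le C\Lambda$. For every router rate allowed in the theorem, $c\rho^{-1}\Lambda^{a+1}\le\bar\tau\le c_TM$. So (12) holds.

The indices in (13) satisfy $j\le C(\rho\mu_r)^{-1/a}\le1/\rho$. Since $a>1$, Lemma 2 gives for these indices
$$\log(1/q_j)\le C(\rho\mu_r)^{-2/(2a+1)}\le\rho^{-2/3}.$$
If $L\le\rho^{-3/4}$, then (13) is immediate. Otherwise $Mq_j\ge\exp(\rho^{-3/4}/2)$ for all these $j$. By (17) and a union bound, they all have $M_j\ge Mq_j/2$ with probability tending to one, and (13) again holds.

Finally, $DM_r/(\rho\mu_r)\le CM\Lambda^{-3/2}$, whereas $M_k/\mu_k\ge Mq_k/2$ for $k\le k_0$. So (14) holds for all $k\le k_0$. These clusters are lost by Proposition 2, and Lemma 9 gives $\mathrm{Err}\ge1-\delta$.

In both parts, Lemma 9 gives the same bounds for $2\,\mathrm{Err}_0$ under diffuse feature noise. □

*Proof of Theorem 2.* Outside an event of probability $o(1)$ as $d\to\infty$, the types can be coupled to $M$ independent draws from $\mu$. Two further events have probability tending to one as $M\to\infty$.

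First, Chernoff's inequality and a union bound give $M_j\ge M\mu_j/2$ for all $j$ with $M\mu_j\ge16L$. This includes (4) with $c_0=\mu_2/2$.

Second, the mass of the absent clusters is of order $M^{-(1-1/a)}$. Its mean $\sum_k\mu_k(1-\mu_k)^M$ has this order. The absence events are pairwise negatively correlated, so its variance is at most $\sum_k\mu_k^2(1-\mu_k)^M\le CM^{-2+1/a}$, and Chebyshev's inequality applies.

The constant $C_0$ depends only on $c_0$. Choose $\lambda_0$ so that $32C_0c_T\le1$. We apply Lemma 8(c) while (5) holds. If $M\mu_j\ge16L$, its first bound gives $u_j\le2C_0\tau/M<1$. Otherwise $C_0\mu_j\tau\le L/2$, and for $M\ge M_0$ its second bound gives
$$\min(u_j,1)\le\frac{C_0\mu_j\tau}{M}\,e^{L/2}\le\frac\tau M\cdot\frac{16C_0L\sqrt{2M}}M\le\frac\tau M .$$
So $u_{\max}\le2C_0\tau/M<1$, and (5) holds throughout when $\rho_0\le1/(4B)$.

Let $k$ be present with $\mu_k\ge C\rho$. While $W_k\le1/2$, Lemma 8(d) and (6) give, for $\tau>0$ and large $C$,
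$$g_{jk}\le\frac\tau M\big(2BC_0\rho-\tfrac12c\mu_k\big)<0\qquad\text{for all }j\ne k .$$
Hence $W_k$ stays at zero, and $k$ is kept.

The clusters with $\mu_k<C\rho$ have total mass $O(\rho^{1-1/a})$, and the absent clusters are lost. Lemma 9 now gives both bounds. □
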